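# When can multi-stage stochastic linear optimization be solved from sample paths?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely a multi-stage stochastic linear optimization problem can be solved from independent sample paths with an arbitrary unknown distribution. Decisions may be mixed-integer and all coefficients may be random. We require that decisions and uncertainty are bounded and that some decision rule is feasible for every realization. To each problem we attach a number $\Delta$, defined through finite scenario trees. Sample average approximation over slowly growing classes of semialgebraic decision rules is asymptotically feasible and within $\Delta$ of optimal under every distribution. No method has a smaller guarantee, provided that either the first observation includes side information, or the problem has continuous decisions, constant constraint matrices and box uncertainty. Under either condition, a method that is asymptotically optimal for all distributions exists if and only if $\Delta=0$. This can fail even with complete recourse and one binary variable. Under the second condition, $\Delta$ is computable from rational data and equals the largest gap between the asymptotic bounds of Bertsimas, Shtern and Sturt. Their gap is then a limit for all methods, and their robust optimization approach attains it.

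*Key words:* Stochastic programming. Sample-path approximations. Universal consistency. Semialgebraic decision rules.

## 1. Introduction

A planner who makes decisions over time rarely knows the distribution of the process that drives costs and constraints. What the planner often has is a record of past trajectories. The least one would ask of a data-driven method is that, as this record grows, its decisions become feasible and optimal, whatever the dependence between stages. For regression and classification, methods with such a guarantee have been known since Stone (1977).

Bertsimas et al. (2023a) pursued this guarantee for multi-stage stochastic linear optimization. Their sample robust approach surrounds each trajectory with a small uncertainty set. They proved that its optimal cost is asymptotically confined to an interval $[\underline J,\bar J]$ that contains the true optimal cost. They gave examples in which the interval does not collapse, and left open the identification of the problems for which it does. Behind this lies a more basic question: could some other method remove the gap?

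We answer this question for bounded problems that have a decision rule feasible for every realization. Our main result (Theorem 1) gives a formula $\Delta$ for the least excess cost that can be guaranteed in the limit under all distributions. The upper bound holds for every such problem. The matching lower bound holds when the first observation contains side information. It also holds for continuous problems with constant matrices and box uncertainty.

Three consequences follow in this setting. First, relatively complete recourse guarantees an asymptotically optimal method when decisions are continuous, even with random recourse matrices, or when only integer variables link the stages. Second, there are problems with one or two variables for which no estimator of the optimal cost has a better limiting guarantee than a constant guess. Third, for continuous problems with constant matrices and box uncertainty, $\Delta$ is the supremum of $\bar J-\underline J$ over distributions. For these problems, sample robust optimization succeeds under all distributions whenever any method does.

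The formula shows that there are only two obstacles. Data cannot certify that a continuation is impossible after a given history. Data also cannot supply the exact value of a real number that varies arbitrarily with the history and has not yet been observed. The number $\Delta$ is the cost of doing without both kinds of knowledge.

Section 2 defines the problem and Section 3 describes the method. Section 4 contains the main result and examples. Section 5 treats sample robust optimization, and Section 6 concludes. Proofs are in the appendices.

### 1.1. Related literature

The closest work is Bertsimas et al. (2023a). Bertsimas et al. (2023b) add side information and prove convergence under regularity assumptions on the distribution and the decision rules. For two stages, Bertsimas et al. (2022) prove convergence of a tractable approximation, and Dai and Ho (2026) characterize the supports on which one of its hypotheses is automatic. Liu (2020) studies the feasibility of sample average solutions. These papers analyze particular methods.

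Pflug and Pichler (2016) estimate regular processes in the nested distance, and Backhoff et al. (2022) do so for every distribution on a cube. This yields consistency when the optimal cost is continuous in that distance, a property that hard constraints and integer variables can destroy. Rockafellar and Wets (1974) compare continuous and measurable recourse under a condition on conditional supports. The distinction between almost sure feasibility and feasibility on the support, used in Section 5, goes back to their work.

Asking for a method that works whenever any method does follows Hanneke (2021) and Hanneke et al. (2021). We also borrow several techniques. Growing model classes are standard (Devroye et al. 1996). Hiding information at ever finer scales underlies the slow-rate theorems of Devroye (1982) and Antos et al. (1999). We use backward reachability (Bertsekas and Rhodes 1971), conditional sampling (Shapiro 2003), and Fourier–Motzkin elimination of adjustable variables (Zhen et al. 2018). To our knowledge, the formula for $\Delta$ and the two matching bounds are new.

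### 1.2. Notation

We write $\zeta_{[t]}=(\zeta_1,\dots,\zeta_t)$, and $Z_t=\{\zeta_{[t]}:\zeta\in Z\}$ for a set of paths $Z$. Let $L\subseteq\mathbb R$ be a field. A set is *$L$-semialgebraic* if it is a finite Boolean combination of polynomial inequalities with coefficients in $L$. A map is $L$-semialgebraic if its graph is. We omit $L$ when $L=\mathbb R$. The field generated by $L$ and the entries of a vector $s$ is $L(s)$, and its transcendence degree over $L$ is $\operatorname{td}(s/L)$. A vector is algebraic over $L$ if all its entries are.

## 2. Problem Setting

A process $\xi=(\xi_1,\dots,\xi_T)$ takes values in a known set $\Xi\subseteq\mathbb R^d$. The block $\xi_t\in\mathbb R^{d_t}$ is revealed just after the decision $x_t\in X_t\subseteq\mathbb R^{n_t}$ is made. Blocks may be empty, except that $d_1\ge1$. With $X=X_1\times\dots\times X_T$ and affine functions $c_t,A_t,b$, define

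$$c(x,\zeta)=\sum_{t=1}^T c_t(\zeta)\cdot x_t,\qquad \mathcal F=\Big\{(x,\zeta)\in X\times\Xi:\ \sum_{t=1}^T A_t(\zeta)x_t\le b(\zeta)\Big\}.$$

A *decision rule* $x$ consists of Borel maps $\zeta_{[t-1]}\mapsto x_t(\zeta_{[t-1]})\in X_t$. It is *feasible on* $Z$ if $(x(\zeta),\zeta)\in\mathcal F$ for all $\zeta\in Z$. For a distribution $P$ on $\Xi$, let

$$J_P(x)=\mathbb E_P[c(x(\xi),\xi)],\qquad \operatorname{viol}_P(x)=P\big((x(\xi),\xi)\notin\mathcal F\big).$$

The rule is *feasible under* $P$ if $\operatorname{viol}_P(x)=0$. The problem is

$$J^*(P)=\inf\{J_P(x):\ \operatorname{viol}_P(x)=0\}.\tag{1}$$

We observe independent paths $\hat\xi^1,\dots,\hat\xi^N$ drawn from $P$. A *method* maps them to a rule $\hat x_N$, and an *estimator* maps them to a number $\hat J_N$. Both are measurable and may be randomized.

**Definition 1.** A method has *limiting regret at most $\epsilon$* if, for every $P$ on $\Xi$, both $\operatorname{viol}_P(\hat x_N)$ and $(J_P(\hat x_N)-J^*(P)-\epsilon)^+$ tend to zero in probability. An estimator has *limiting error at most $\epsilon$* if, for every $P$ on $\Xi$, $(|\hat J_N-J^*(P)|-\epsilon)^+$ tends to zero in probability.

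The speed of convergence may depend on $P$ in any way.

## 3. A Sample Average Approach with Semialgebraic Decision Rules

Let $\mathcal X_k$ contain the rules for which the graph of each stage is a Boolean combination of at most $k$ real polynomial inequalities of degree at most $k$. Consider the sets $\{\zeta:c(x(\zeta),\zeta)>r\}$ and $\{\zeta:(x(\zeta),\zeta)\notin\mathcal F\}$ for $x\in\mathcal X_k$ and $r\in\mathbb R$. Under Assumption 1 below, they form a semialgebraic family and so have finite Vapnik–Chervonenkis (VC) dimension $\mathrm{vc}_k$. Choose $k_N\to\infty$ slowly enough that $\mathrm{vc}_{k_N}=O(\sqrt N)$, and solve

$$\hat J_N=\inf\Big\{\frac1N\sum_{j=1}^N c(x(\hat\xi^j),\hat\xi^j):\ x\in\mathcal X_{k_N}\text{ is feasible on }\{\hat\xi^1,\dots,\hat\xi^N\}\Big\}.\tag{2}$$

Let $\hat x_N$ be a $1/N$-optimal solution whose parameters are chosen semialgebraically from the data. Under Assumption 2 below, (2) is feasible for all large $N$. We use this method to establish what the data permit, and we do not claim that it is efficient.

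We write $J^{\rm sa}(P)$ for the value of (1) restricted to semialgebraic rules.

## 4. Asymptotic Optimality

### 4.1. Assumptions

The first two assumptions are in force throughout the paper.

**Assumption 1.** *$\Xi$ is a nonempty polytope. Each $X_t$ is a compact box in which some coordinates may be required to be integer.*

**Assumption 2.** *Some decision rule is feasible on $\Xi$.*

Assumption 2 makes (1) feasible under every distribution. It is weaker than relatively complete recourse, since other rules may reach dead ends. The third assumption is not needed for our upper bounds.

**Assumption 3.** *At least one of the following holds.*

*(a) $\Xi=[0,1]\times\Xi'$, and the first coordinate of $\xi_1$ does not appear in $c_t$, $A_t$ or $b$.*

*(b) All decisions are continuous, the matrices $A_t$ are constant, and $\Xi$ is a box with nonempty interior.*

In case (a), the first coordinate is side information, such as a forecast or a product feature. It matters only through what it predicts.

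### 4.2. Main result

Let $K_0$ be the countable field generated by the coefficients that describe the problem. For a first-stage decision $a\in X_1$, the paths that can be served with hindsight form the compact set

$$\Gamma(a)=\{\zeta\in\Xi:\ ((a,x_2,\dots,x_T),\zeta)\in\mathcal F\text{ for some }x_2,\dots,x_T\}.$$

Let $\mathcal Y(a)$ be the countable set of $K_0(a)$-semialgebraic rules that are feasible on $\Gamma(a)$. Their first-stage decisions need not equal $a$. Define

$$\Delta=\sup_{\mu,\,x}\Big\{\inf_{y\in\mathcal Y(x_1)}J_\mu(y)-J_\mu(x)\Big\}.\tag{3}$$

Here $\mu$ ranges over finitely supported distributions on $\Xi$ with rational probabilities, and $x$ ranges over rules feasible under $\mu$.

The rule $y$ has two handicaps. It must be feasible on every path that $x_1$ leaves open, including paths outside the scenario tree. Its decisions must also be algebraic over the problem data, $x_1$ and the observations so far.

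**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) For every $P$, the solutions of (2) almost surely satisfy $\operatorname{viol}_P(\hat x_N)\to0$, $\hat J_N-J_P(\hat x_N)\to0$, and*

$$J^*(P)\le\liminf_{N\to\infty}\hat J_N\le\limsup_{N\to\infty}\hat J_N\le J^{\rm sa}(P)\le J^*(P)+\Delta.$$

*(b) Suppose Assumption 3 also holds, and let $0\le\epsilon<\Delta$. Then no method has limiting regret at most $\epsilon$, and no estimator has limiting error at most $\epsilon/2$. Under Assumption 3(b), this remains true if the guarantees are required only for distributions with bounded densities.*

*Proof.* See Appendices C and D. □

Both constants in part (b) are attained, by $\hat x_N$ and $\hat J_N-\Delta/2$. Comparing the two parts gives the following characterization.

**Corollary 1.** *Under Assumptions 1–3, $\Delta=\sup_P\{J^{\rm sa}(P)-J^*(P)\}$, and the following are equivalent.*

1. *Some method is asymptotically feasible and optimal under every distribution.*
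2. *Some estimator of $J^*(P)$ is consistent under every distribution.*
3. *$J^{\rm sa}(P)=J^*(P)$ for every distribution.*
4. *$\Delta=0$.*

The main step in part (a) is to pass from finite trees to arbitrary processes, without any continuity of the optimal cost.

**Theorem 2.** *Under Assumptions 1 and 2, every distribution $P$ and every rule $x$ feasible under $P$ satisfy*

$$\inf_{y\in\mathcal Y(x_1)}J_P(y)\le J_P(x)+\Delta.$$

*Proof.* See Appendix B. □

### 4.3. Problems with zero and positive $\Delta$

The problem has *relatively complete recourse* if its constraints can be grouped by stage as $x_t\in\mathcal F_t(x_{[t-1]},\zeta_{[t-1]})$, where each set is nonempty whenever $\zeta\in\Xi$ and the earlier constraints hold.

**Proposition 1.** *Under Assumptions 1 and 2, $\Delta=0$ in each of the following cases.*

*(a) Recourse is relatively complete and all decisions are continuous.*

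*(b) Recourse is relatively complete and no continuous decision appears in the constraints of a later stage.*

*(c) The problem is a classical two-stage problem: $T=2$ and $d_2=0$.*

*Proof.* See Appendix E. □

The next examples isolate the two handicaps. In both, $\Xi=[0,1]^2$ and $\xi_1$ is side information.

**Example 1.** Minimize $\mathbb E[x_2(\xi_1)]$ subject to $\xi_2\le x_2(\xi_1)$ and $x_2\in[0,1]$. Here $\Gamma(a)=\Xi$, so every rule in $\mathcal Y(a)$ has $x_2\equiv1$. Under the point mass at $(0,0)$, the optimal cost is zero. Hence $\Delta=1$. □

**Example 2.** A supplier prepares a quantity $x_2(\xi_1)\in[0,1]$ and pays a fixed charge if it must be adjusted:

$$\text{minimize }\ \mathbb E[x_3(\xi_1,\xi_2)]\quad\text{subject to}\quad|x_2(\xi_1)-\xi_2|\le x_3(\xi_1,\xi_2),\quad x_3\in\{0,1\}.$$

The choice $x_3=1$ is always feasible. Under the point mass at $(0,1/e)$, the optimal cost is zero. A rule in $\mathcal Y(a)$ has an algebraic value of $x_2(0)$ and must pay the charge. Hence $\Delta=1$. □

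In both examples, $J^*(P)$ lies in $[0,1]$. By Theorem 1, no estimator has smaller limiting error than the constant $1/2$.

## 5. Relationships with Sample Robust Optimization

For a fixed $\kappa>0$, Bertsimas et al. (2023a) use the radius $\epsilon_N=\kappa N^{-1/\max\{3,d+1\}}$ and the sets $\mathcal U^j_N=\{\zeta\in\Xi:\|\zeta-\hat\xi^j\|\le\epsilon_N\}$. They solve

$$\hat J^{\rm rob}_N=\inf\Big\{\frac1N\sum_{j=1}^N\sup_{\zeta\in\mathcal U_N^j}c(x(\zeta),\zeta):\ x\text{ is feasible on }\textstyle\bigcup_j\mathcal U^j_N\Big\}.\tag{4}$$

Let $S$ be the support of $P$, and let $S^\rho=\{\zeta\in\Xi:\operatorname{dist}(\zeta,S)\le\rho\}$. In our bounded setting, their bounds are

$$\underline J(P)=\lim_{\rho\downarrow0}\ \inf\{J_P(x):\operatorname{viol}_P(x)\le\rho\},$$

$$\bar J(P)=\lim_{\rho\downarrow0}\ \inf_{x\text{ feasible on }S^\rho}\ \lim_{\epsilon\downarrow0}\mathbb E_P\Big[\sup_{\zeta\in\Xi,\ \|\zeta-\xi\|\le\epsilon}c(x(\zeta),\zeta)\Big].$$

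Their Theorems 1–3 show that, almost surely, $\underline J\le\liminf\hat J_N^{\rm rob}\le\limsup\hat J_N^{\rm rob}\le\bar J$, and that $1/N$-optimal rules for (4) have violation probability $o(1)$ and expected cost at most $\hat J^{\rm rob}_N+o(1)$.

**Theorem 3.** *Under Assumptions 1, 2 and 3(b), every $P$ satisfies*

$$\underline J(P)=J^*(P),\qquad\bar J(P)=\inf\{J_P(x):x\text{ is feasible on }S\}.$$

*Moreover, $\sup_P\{\bar J(P)-\underline J(P)\}=\Delta$. Sample robust optimization therefore has the least limiting regret of all methods.*

*Proof.* See Appendix F. □

This does not extend to integer decisions. Problem (4) is inconsistent in Example 4 of Bertsimas et al. (2023a), whereas Proposition 1(c) gives $\Delta=0$ for that example with a binary decision.

In the setting of Theorem 3, the characterization can also be checked by a finite procedure.

**Theorem 4.** *Under Assumptions 1, 2 and 3(b), if the problem data are rational, then $\Delta$ is an algebraic number that can be computed exactly. In particular, the conditions of Corollary 1 are decidable.*

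*Proof.* See Appendix F. □

## 6. Conclusion

Under Assumptions 1–3, the best limiting guarantee available from sample paths is the finite-tree quantity (3). When it is positive, a better guarantee requires assumptions on the distribution or a change in the model. Three questions remain open: the extension to unbounded problems, the exact limit without Assumption 3, and the computability of $\Delta$ with integer decisions.

## Appendix A: A Dynamic Program on Scenario Trees

After a rational rescaling and the addition of a rational constant, we assume in all appendices that $0\le c\le1$ on $X\times\Xi$. We write $P_t(dz\mid s)$ for the conditional law of $\xi_{t+1}$ given $\xi_{[t]}=s$.

### A.1. Standard facts

Let $L\subseteq\mathbb R$ be a field. We use the following results (Bochnak et al. 1998, van den Dries 1998, Pillay 1988, and Devroye et al. 1996, Theorem 12.5).

**(F1)** First-order definitions from $L$-semialgebraic sets give $L$-semialgebraic sets, effectively so when $L=\mathbb Q$. An $L$-semialgebraic family of nonempty sets has an $L$-semialgebraic selection. The values at $s$ of $L$-semialgebraic maps are exactly the vectors algebraic over $L(s)$. In particular, a nonempty $L$-semialgebraic set contains a point algebraic over $L$.

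**(F2)** The number $\operatorname{td}(\theta/L)$ is the least dimension of an $L$-semialgebraic set containing $\theta$. The dimension of the fibers of an $L$-semialgebraic set is an $L$-semialgebraic function of the parameter.

**(F3)** The discontinuity points of a semialgebraic function on a nonempty set $\Theta$ form a set of dimension less than $\dim\Theta$. A semialgebraic map $\mathbb R^r\to\mathbb R^r$ sends Lebesgue null sets to null sets.

**(F4)** A semialgebraic family of sets has finite VC dimension $\mathrm{vc}$. For $m$ independent samples from any distribution, the probability that some set's empirical and true probabilities differ by more than $\eta$ is at most $8(m+1)^{\mathrm{vc}}e^{-m\eta^2/32}$. Applied to superlevel sets, this also controls averages over a semialgebraic family of $[0,1]$-valued functions.

### A.2. The recursion

Fix $a$ with $\Gamma=\Gamma(a)\ne\emptyset$, and let $K=K_0(a)$. We say *definable* for $K$-semialgebraic. There are countably many definable sets and maps.

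We write $s$ for a history, $p$ for past decisions and $q$ for the next decision. For $s\in\Gamma$, let $D_T(s)=\{p:(p,s)\in\mathcal F\}$. For $t<T$ and $s\in\Gamma_t$, let

$$Y_t(p,s)=\{q:(p,q)\in D_{t+1}(s,z)\text{ whenever }(s,z)\in\Gamma_{t+1}\},\qquad D_t(s)=\{p:Y_t(p,s)\ne\emptyset\}.$$

These families are definable, and each $D_t(s)$ is compact. By backward induction, a rule is feasible on $\Gamma$ if and only if

$$x_{t+1}(s)\in Y_t(x_{[t]}(s),s)\tag{EC.1}$$

for all $t<T$ and $s\in\Gamma_t$. Assumption 2 gives $Y_0\neq\emptyset$. A *selector* is a definable map $\phi$ with $\phi(p,s)\in Y_t(p,s)$ whenever $p\in D_t(s)$. Applying selectors stage by stage, with constant decisions outside $\Gamma_t$, produces a rule in $\mathcal Y(a)$.

Fix branching numbers $m_1,\dots,m_T$. A *node of depth $T$* is a path in $\Gamma$, paired with an empty vector. A *node of depth $t<T$* is a pair $(s,\theta)$, where $\theta=(z^i,\theta^i)_{i\le m_{t+1}}$ and each child $((s,z^i),\theta^i)$ is a node of depth $t+1$. A *tree* $\theta$ is a node of depth zero. Descending from its root through uniformly chosen children gives a random path, whose law we call $\mu_\theta$.

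For each $t<T$, fix a finite definable partition of the nodes of depth $t$. Let $\Theta(s,\theta)$ be the set of $\theta'$ such that $(s,\theta')$ and $(s,\theta)$ lie in the same part. The node $(s,\theta)$ is *generic* if

$$\operatorname{td}(\theta/K(s))=\dim\Theta(s,\theta).$$

By (F2), this is a Borel condition. Also by (F2), if we enumerate the definable sets and use the partition generated by the first $j$ of them, then any given node is generic for all large $j$.

Starting from $W_T=c$, define for $p\in D_t(s)$ and $q\in Y_t(p,s)$

$$F_t(p,q,s,\theta)=\frac1{m_{t+1}}\sum_iW_{t+1}\big((p,q),(s,z^i),\theta^i\big),$$

$$W_t(p,s,\theta)=\inf_{q\in Y_t(p,s)}\ \inf_{\rho>0}\ \sup\big\{F_t(p,q,s,\theta'):\ \theta'\in\Theta(s,\theta),\ \|\theta'-\theta\|_\infty<\rho\big\}.$$

These functions are definable and take values in $[0,1]$. They describe a planner who knows the history exactly and the remaining subtree only approximately.

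### A.3. Two bounds

Given a rule $x$, call a node $(s,\theta)$ of depth $t<T$ *exceptional* if

$$\operatorname{td}\big(\theta/K(s,x_{[t+1]}(s))\big)<\dim\Theta(s,\theta).$$

For a definable rule, the exceptional nodes are exactly the nongeneric ones, by (F1).

**Lemma EC.1.** *Suppose $x$ satisfies (EC.1) at all nodes of a tree $\theta_0$. Let $e$ be the expected number of exceptional nodes on the random descent. Then $J_{\mu_{\theta_0}}(x)\ge W_0(\theta_0)-e$.*

*Proof.* Consider a node $(s,\theta)$ that is not exceptional, and put $(p,q)=x_{[t+1]}(s)$. The discontinuity set of $F_t(p,q,s,\cdot)$ on $\Theta(s,\theta)$ is $K(s,p,q)$-semialgebraic. By (F3) its dimension is below $\dim\Theta(s,\theta)$, so by (F2) it does not contain $\theta$. Hence $F_t(p,q,s,\theta)\ge W_t(p,s,\theta)$.

At an exceptional node, $F_t\ge W_t-1$. Since $F_t$ is the average of $W_{t+1}$ over the children, summing these inequalities in expectation along the descent proves the claim. □

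A *forecast* is a family of Borel maps $\theta_t$ on $\Gamma_t$ such that $(s,\theta_t(s))$ is always a node of depth $t$.

**Lemma EC.2.** *Let $P(\Gamma)=1$ and $\eta\ge0$. Suppose a forecast satisfies*

$$\int W_{t+1}\big((p,q),(s,z),\theta_{t+1}(s,z)\big)\,P_t(dz\mid s)\le F_t(p,q,s,\theta_t(s))+\eta\tag{EC.2}$$

*for all $t<T$, almost all $s$, and all $p\in D_t(s)$ and $q\in Y_t(p,s)$ that are algebraic over $K(s)$. Then $\inf_{y\in\mathcal Y(a)}J_P(y)\le W_0(\theta_0)+T\eta$.*

*Proof.* Fix $\epsilon>0$. We first show that for each $(p,s,\theta)$, some selector $\phi$ satisfies

$$F_t(p,\phi(p,s),s,\theta)<W_t(p,s,\theta)+\epsilon.\tag{EC.3}$$

Choose a rational $r$ strictly between $W_t(p,s,\theta)$ and $W_t(p,s,\theta)+\epsilon$, and let $E$ be the part containing $(s,\theta)$. By the definition of $W_t$, there is a rational box $B\ni\theta$ for which

$$\{q\in Y_t(p,s):\ F_t(p,q,s,\theta')<r\text{ for all }\theta'\in B\text{ with }(s,\theta')\in E\}$$

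is nonempty. With $r$, $E$ and $B$ fixed, this set is definable in $(p,s)$. A selector that chooses from it whenever it is nonempty satisfies (EC.3).

Now enumerate the selectors as $\phi_1,\phi_2,\dots$ and construct $y$ forward in time. Given definable $y_1,\dots,y_t$, let $j(s)$ be the first index for which (EC.3) holds at $(y_{[t]}(s),s,\theta_t(s))$. The function $j$ is Borel. It therefore agrees, with probability at least $1-\epsilon$, with a finite-valued function $j'$ whose level sets are Boolean combinations of rational boxes. Set

$$y_{t+1}(s)=\phi_{j'(s)}(y_{[t]}(s),s).$$

This map is definable and satisfies (EC.1) on all of $\Gamma_t$. Its values are algebraic over $K(s)$, so (EC.2) applies. Along $y$ and the forecast, we obtain $\mathbb E[W_{t+1}]\le\mathbb E[W_t]+\eta+2\epsilon$. Sum over $t$ and let $\epsilon\downarrow0$. □

## Appendix B: Proof of Theorem 2 from Section 4.2

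Let $a=x_1$, so that $P(\Gamma)=1$. After a change on a null set, we may assume that for every $s\in\Gamma_t$, the kernel $P_t(\cdot\mid s)$ is concentrated on $\{z:(s,z)\in\Gamma_{t+1}\}$.

Fix $\eta>0$. Working backward, we choose branching numbers, a forecast, partitions, and Borel functions $g_t$ on $\Gamma_t$ with values in $[0,T+1]\cup\{\infty\}$. Let $g_T(\zeta)=c(x(\zeta),\zeta)$ where $x$ is feasible, and $g_T=\infty$ elsewhere.

Suppose $W_{t+1}$, $\theta_{t+1}$ and $g_{t+1}$ have been chosen. Draw $z^1,\dots,z^m$ independently from $P_t(\cdot\mid s)$, and consider the candidate

$$\theta_t(s)=\big(z^i,\theta_{t+1}(s,z^i)\big)_{i\le m}.$$

The functions $(z,\theta')\mapsto W_{t+1}((p,q),(s,z),\theta')$, extended by zero, form a semialgebraic family indexed by $(p,q,s)$. This family does not depend on $m$. By (F4) and Chebyshev's inequality, there is $m=m_{t+1}$ such that, for every $s$, with probability at least $1/2$ the sample satisfies (EC.2) and

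$$\frac1m\sum_ig_{t+1}(s,z^i)\le\int g_{t+1}(s,z)\,P_t(dz\mid s)+\eta.$$

The last inequality is trivial when the integral is infinite.

The successful tuples $(s,z^1,\dots,z^m)$ form a Borel set, because the algebraic pairs $(p,q)$ are the values of countably many definable maps of $s$. A Borel set whose sections all have positive measure under a Borel kernel has a Borel selection (Kechris 1995, Corollary 18.7). Choose successful $z^i(s)$ in this way, which defines $\theta_t$.

Next choose the partition at depth $t$ so that $(\xi_{[t]},\theta_t(\xi_{[t]}))$ is generic with probability at least $1-\eta$. This defines $W_t$. Finally, put

$$g_t(s)=\frac1m\sum_ig_{t+1}(s,z^i(s))+\mathbb I\{(s,\theta_t(s))\text{ is not generic}\}.$$

Then $\mathbb E[g_t]\le\mathbb E[g_{t+1}]+2\eta$, and so $g_0\le J_P(x)+2T\eta$.

Let $\mu=\mu_{\theta_0}$, and let $e$ be the expected number of nongeneric nodes on the descent of $\theta_0$. Since $g_0$ is finite, $x$ is feasible under $\mu$ and $g_0=J_\mu(x)+e$. Applying Lemma EC.2, Lemma EC.1 and (3) in turn gives

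$$\begin{aligned}\inf_{y\in\mathcal Y(a)}J_P(y)&\le W_0(\theta_0)+T\eta\le\inf_{y\in\mathcal Y(a)}J_\mu(y)+e+T\eta\\&\le\Delta+g_0+T\eta\le\Delta+J_P(x)+3T\eta.\end{aligned}$$

Let $\eta\downarrow0$. □

## Appendix C: Proof of Theorem 1(a) from Section 4.2

**Lemma EC.3.** *For every $P$, $\ \lim_{\rho\downarrow0}\inf\{J_P(x):\operatorname{viol}_P(x)\le\rho\}=J^*(P)$.*

*Proof.* The limit is clearly at most $J^*(P)$. For $M\in\mathbb N$, define $Q^M_T=c+M\min\{1,\operatorname{dist}(\cdot,\mathcal F)\}$ and

$$Q^M_t(p,s)=\min_{q\in X_{t+1}}\int Q^M_{t+1}\big((p,q),(s,z)\big)\,P_t(dz\mid s).$$

These functions are continuous in $p$, Borel in $s$ and nondecreasing in $M$. Every rule satisfies $J_P(x)+M\operatorname{viol}_P(x)\ge Q_0^M$. The limit in the lemma is therefore at least $\sup_MQ_0^M$.

The functions $Q_t^\infty=\sup_MQ_t^M$ are Borel and lower semicontinuous in $p$. They obey the same recursion, by monotone convergence and compactness of $X_{t+1}$. A Borel function that is lower semicontinuous in a variable ranging over a compact set has a Borel minimizer (Brown and Purves 1973). Such minimizers give a rule with $\mathbb E[Q_T^\infty]=Q_0^\infty\le1$. Since $Q_T^\infty=\infty$ outside $\mathcal F$, this rule is feasible under $P$. Hence $J^*(P)\le Q_0^\infty$. □

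By (F4), the choice of $k_N$ and the Borel–Cantelli lemma, the differences between empirical and true costs and violation probabilities almost surely tend to zero, uniformly over $\mathcal X_{k_N}$. Thus $\operatorname{viol}_P(\hat x_N)\to0$ and $\hat J_N-J_P(\hat x_N)\to0$. Lemma EC.3 then gives $\liminf\hat J_N\ge J^*(P)$.

A fixed semialgebraic rule feasible under $P$ is almost surely feasible for (2) for all large $N$. Applying the strong law to a minimizing sequence of such rules gives $\limsup\hat J_N\le J^{\rm sa}(P)$.

Finally, if $x$ is feasible under $P$, then so is every rule in $\mathcal Y(x_1)$. Theorem 2 therefore gives $J^{\rm sa}(P)\le J^*(P)+\Delta$. □

## Appendix D: Proof of Theorem 1(b) from Section 4.2

We construct a sequence of signals that is worth almost $\Delta$ more than any finite part of it. We then encode the signals in $\xi_1$ so that, at suitable sample sizes, only a finite part is visible.

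### D.1. A discontinuity in the value of information

**Lemma EC.4.** *Let $0\le\Delta'<\Delta$. There are independent fair bits $H=(H_1,H_2,\dots)$, a random path $\xi\in\Xi$, and constants $w$ and $\tau_0>0$ with the following properties.*

*(i) Let $P_h$ be the law of $\xi$ given $H_{[k]}=h$. For every $k$, $\ 2^{-k}\sum_{h\in\{0,1\}^k}J^*(P_h)\ge w+\Delta'$.*

*(ii) A rule that observes $H$ together with $\xi_1$ can be almost surely feasible at expected cost at most $w$.*

*(iii) Given $H$, the path $\xi$ belongs to a finite list that depends measurably on $H$. In each coordinate, any two listed values are equal or differ by more than $\tau_0$.*

*Proof.* **Step 1: a tree.** By (3), there are $\mu$, $x$, $a=x_1$ and rationals $v,w_0$ with

$$J_\mu(x)<w_0,\qquad w_0+\Delta'<v<\inf_{y\in\mathcal Y(a)}J_\mu(y).$$

Write $\mu=\mu_{\bar\theta}$ by repeating children in proportion to their conditional probabilities, with equal subtrees below equal histories. Choose partitions that make all nodes of $\bar\theta$ generic. These subtrees define a forecast that satisfies (EC.2) for $P=\mu$ and $\eta=0$. Lemma EC.2 gives $W_0(\bar\theta)>v$.

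**Step 2: a random perturbation.** Let $\bar\omega\in\mathbb R^r$ be a transcendence basis of $K(\bar\theta)$ over $K$, and write $\bar\theta=\psi(\bar\omega)$ with $\psi$ definable. By (F2) and (F3), applied to indicator functions, every definable property of $\bar\omega$ holds in a neighborhood of $\bar\omega$.

Let $\omega$ be uniform on a small box around $\bar\omega$, and let $\theta=\psi(\omega)$. If $r=0$, then $\theta=\bar\theta$. We may assume that the following definable properties always hold.

- The vector $\theta$ is a tree, and $W_0(\theta)>v$.
- Unequal entries of $\theta$ differ by more than a fixed rational $\tau_0>0$.
- Decisions can be assigned to the histories of $\theta$, starting with $a$, that are feasible at all leaves and have average cost below $w_0$.

We claim that the box can be chosen so that, *for each fixed rule, almost surely no node of $\theta$ is exceptional*.

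Fix a position in the tree, with node $(s,\theta')$. At $\bar\theta$, choose entries $\alpha$ of $s$ that form a transcendence basis of $K(s)$ over $K$. Choose entries $\beta$ of $\theta'$ that form one for $K(s,\theta')$ over $K(s)$. Complete them by entries $\gamma$ to a transcendence basis of $K(\bar\theta)$. By (F1) and genericity, there are definable maps $\sigma,\chi$ such that

$$s=\sigma(\alpha),\qquad\omega=\chi(\alpha,\beta,\gamma),\qquad\dim\Theta(s,\theta')=\text{the length of }\beta$$

at $\bar\omega$. Shrink the box so that these identities hold throughout it, for all positions.

By (F3) and the second identity, $(\alpha,\beta,\gamma)$ has a density on $\mathbb R^r$. For a fixed rule $y$, the countable field $K(s,y_{[t+1]}(s))$ depends only on $\alpha$. The vectors $\beta$ that are algebraically dependent over this field form a null set. Fubini's theorem and the third identity prove the claim.

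**Step 3: rare paths.** Choose $\delta>0$ with $v-w_0-2\delta\ge\Delta'$. Generate $\omega$ from the odd-numbered bits of $H$. Split the even-numbered bits into consecutive finite blocks, long enough that block $j$ is all zero with probability at most $\delta2^{-j}$. Let $I$ be the index of the first all-zero block, with $I=0$ if there is none.

List the definable maps from trees to $\Gamma$ as $\lambda_1,\lambda_2,\dots$, each infinitely often. If $I=0$, obtain $\xi$ by an independent random descent of $\theta$. Otherwise set $\xi=\lambda_I(\theta)$.

Property (iii) is immediate. For (ii), start with $a$. If $I=0$, use the decisions from Step 2. Otherwise $H$ reveals the whole path, which lies in $\Gamma(a)$, and we use a feasible completion. These choices can be made measurably by (F1). The expected cost is at most $w:=w_0+\delta$.

**Step 4: property (i).** Fix $h\in\{0,1\}^k$ with $\Pr(I=0\mid H_{[k]}=h)>0$, and let $y$ be feasible under $P_h$. Given $H_{[k]}=h$, the variables $\theta$ and $I$ are independent, and every sufficiently large value of $I$ has positive probability. Hence, for almost every $\theta$ under this conditioning, $y$ is feasible at every $\lambda_j(\theta)$. By (F1), these are all the points of $\Gamma$ that are algebraic over $K(\theta)$.

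For such a $\theta$, we show by backward induction that $y$ satisfies (EC.1) at every $s\in\Gamma_t$ algebraic over $K(\theta)$. If it fails at $s$, then $y_{[t+1]}(s)\notin D_{t+1}(s,z)$ for some $(s,z)\in\Gamma_{t+1}$. This set is closed, so it misses a rational box $B$ around $y_{[t+1]}(s)$. The set

$$\{z':(s,z')\in\Gamma_{t+1},\ B\cap D_{t+1}(s,z')=\emptyset\}$$

is nonempty and $K(s)$-semialgebraic. It therefore contains a point algebraic over $K(\theta)$. This contradicts feasibility if $t=T-1$, and the induction hypothesis otherwise.

In particular, (EC.1) holds at all nodes of $\theta$. Step 2 and Lemma EC.1 give $J_{\mu_\theta}(y)>v$ almost surely. Since costs are nonnegative,

$$J^*(P_h)\ge v\Pr(I=0\mid H_{[k]}=h)\quad\text{for every }h.$$

The average over $h$ is at least $(1-\delta)v\ge v-\delta\ge w+\Delta'$. □

### D.2. Repairing small violations

In this subsection, Assumption 3(b) holds, and $C$ denotes constants that depend only on the problem. Write all constraints, including the bounds, as $G_Tx\le b(\zeta)$. Fourier–Motzkin elimination gives matrices $G_{t-1}$ and $\Lambda_t\ge0$ such that, for every vector $f$,

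$$G_t(p,q)\le f\text{ for some }q\iff G_{t-1}p\le\Lambda_tf.$$

For a nonempty $\sigma$-compact set $Z\subseteq\Xi$, define functions $b_t^Z$ on $Z_{t-1}$ by the coordinatewise infima

$$b_T^Z(s)=\inf_{z:(s,z)\in Z}b(s,z),\qquad b_t^Z(s)=\inf_{z:(s,z)\in Z_t}\Lambda_{t+1}b^Z_{t+1}(s,z).$$

They are lower semicontinuous when $Z$ is compact. In general they are decreasing limits along a compact exhaustion of $Z$, and hence Borel.

**Lemma EC.5.** *For every rule $x$, there is a rule $x^Z$ feasible on $Z$ such that*

$$\|x^Z(\zeta)-x(\zeta)\|\le C\max_t\big\|\big(G_tx_{[t]}(\zeta)-b_t^Z(\zeta_{[t-1]})\big)^+\big\|\quad\text{for all }\zeta\in Z.$$

*If $x$ violates no constraint by more than $\tau\ge0$ on $Z$, the right side is at most $C\tau$. If this holds $P$-almost surely, then $J^*(P)\le J_P(x)+C\tau$.*

*Proof.* Suppose the violation is at most $\tau$ on $Z$. Because $x_{[t]}$ does not depend on $\zeta_t$, we may alternately take infima and eliminate variables. This gives $G_tx_{[t]}\le b_t^Z+C\tau\mathbf 1$ for all $t$, which is the second claim. With $\tau=0$ and Assumption 2, it also shows that $G_1q\le b_1^Z$ has a solution.

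For $s\in Z_{t-1}$, let $x^Z_t(s)$ be the Euclidean projection of $x_t(s)$ onto

$$\{q:G_t(x^Z_{[t-1]}(s),q)\le b_t^Z(s)\}.$$

Elsewhere, leave $x_t$ unchanged. For $t\ge2$, the set is nonempty because the previous step ensures $G_{t-1}x^Z_{[t-1]}(s)\le\Lambda_tb_t^Z(s)$. The resulting rule is Borel and feasible on $Z$.

By Hoffman (1952), the distance to a nonempty polyhedron is at most the violation times a constant that depends only on its matrix. Induction on $t$ gives the first claim. For the last claim, choose a $\sigma$-compact set $Z$ of full measure on which the violation is at most $\tau$. □

### D.3. Hiding the signals

Take the objects of Lemma EC.4, and fix $\tau\in(0,\tau_0)$. Let $R$ and $H'$ be two further sequences of fair bits, independent of each other and of $(H,\xi)$. Consider integers $l_1\le l_2\le\cdots$ and tables $\pi_i:\{0,1\}^{l_i}\to\{0,1\}$. For $k\in\mathbb N\cup\{\infty\}$, put

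$$U_i=\begin{cases}H_i+\pi_i(R_{[l_i]})\bmod2,&i\le k,\\H_i',&i>k.\end{cases}$$

Let $u$ have binary expansion $0.R_1U_1R_2U_2\cdots$. Then $u$ is uniform on $[0,1]$. We define an observed path $\xi'$, with law $P_\pi^k$, as follows.

- Under Assumption 3(a), replace the first coordinate $\xi_{1,1}$ by $\iota(u,\xi_{1,1})$, where $\iota:[0,1]^2\to[0,1]$ is a Borel isomorphism.
- Under Assumption 3(b), divide $\Xi$ into a grid of congruent cells with sides at most $\tau$. Let $\xi'$ be the point of the cell of $\xi$ with relative coordinates $(u,\nu)$, where $\nu$ is independent and uniform on $[0,1]^{d-1}$. Its density is at most the reciprocal of the cell volume.

For every $\pi$ and every finite $k$, we have

$$J^*(P^k_\pi)\ge w+\Delta'-C\tau,\qquad J^*(P^\infty_\pi)\le w+C\tau.\tag{EC.4}$$

To see the first inequality, condition on $R$, $H'$, $\nu$ and $H_{[k]}=h$. Then $u$ is fixed, $\xi$ has law $P_h$, and each $\xi_t'$ is a function of $\xi_t$. A feasible rule for $\xi'$ thus becomes a rule for $\xi$. In case (a), it is feasible and has the same cost. In case (b), its violation and change in cost are at most $C\tau$, and Lemma EC.5 applies. Property (i) gives the inequality.

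For the second inequality, note that when $k=\infty$, the observation $\xi_1'$ almost surely determines $u$, and hence $H$. The history $\xi'_{[t]}$ then determines $\xi_{[t]}$, using property (iii) in case (b). Apply property (ii), followed in case (b) by Lemma EC.5.

Now suppose an estimator $\tilde J_N$ has limiting error at most $\epsilon/2$. Put

$$w'=w+\Delta'-(C+1)\tau-\epsilon/2.$$

Set $l_1=1$. Once $l_1,\dots,l_k$ are fixed, there are only finitely many laws $P_\pi^k$. By (EC.4), we can choose $N_k\ge k$ such that $\Pr(\tilde J_{N_k}<w')\le2^{-k}$ under each of them. Then choose $l_{k+1}\ge l_k$ with $N_k^22^{-l_{k+1}}\le2^{-k}$.

Fill all tables with independent fair bits, and draw $N_k$ samples from $P_\pi^\infty$. With probability at least $1-2^{-k}$, their strings $R_{[l_{k+1}]}$ are distinct. In that event, the samples use distinct entries of every table $\pi_i$ with $i>k$. Their bits $U_i$ for $i>k$ are then independent fair bits, independent of $\pi_1,\dots,\pi_k$ and of the sampled $(R,H,\xi,\nu)$. This is exactly their law under $P_\pi^k$. Consequently,

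$$\mathbb E_\pi\sum_k(P^\infty_\pi)^{N_k}\big(\tilde J_{N_k}<w'\big)\le\sum_k2^{1-k}<\infty.$$

Fix tables for which the sum is finite. Under this single distribution $P_\pi^\infty$, we have $\tilde J_{N_k}\ge w'$ with probability tending to one. By (EC.4), we also have $\tilde J_{N_k}\le w+(C+1)\tau+\epsilon/2$ with probability tending to one. Hence $\epsilon\ge\Delta'-2(C+1)\tau$. Letting $\tau\downarrow0$ and then $\Delta'\uparrow\Delta$ gives $\epsilon\ge\Delta$.

Finally, suppose a method has limiting regret at most $\epsilon$. Run it on half of the data, average the cost of its rule over the other half, and subtract $\epsilon/2$. By Lemma EC.3, this estimator has limiting error at most $\epsilon/2$, so again $\epsilon\ge\Delta$. In case (b), only distributions with bounded densities were used. □

## Appendix E: Proof of Proposition 1 from Section 4.3

Call $Y_t(\cdot,s)$ *inner semicontinuous* if, whenever $p^j\to p$ in $D_t(s)$, every point of $Y_t(p,s)$ is a limit of points of $Y_t(p^j,s)$.

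**Lemma EC.6.** *Suppose $Y_t(\cdot,s)$ is inner semicontinuous for all $t$ and $s$. If $\mu$ is finitely supported in $\Gamma(a)$ and $x$ is feasible on $\Gamma(a)$, then $\inf_{y\in\mathcal Y(a)}J_\mu(y)\le J_\mu(x)$.*

*Proof.* We construct rules $y^j\in\mathcal Y(a)$ that converge to $x$ on the support of $\mu$. Suppose the first $t$ stages have been built. For each history $s$ of length $t$ in the support, choose $q_s^j\in Y_t(y^j_{[t]}(s),s)$ converging to $x_{t+1}(s)$.

Surround these finitely many histories by disjoint rational boxes. On the box of $s$, use a selector that chooses, whenever possible, from a rational box of diameter at most $1/j$ containing $q^j_s$. Elsewhere, use any selector. This defines $y^j_{t+1}$. Continuity of $c$ completes the proof. □

In cases (a) and (b) of the proposition, $\Gamma(x_1)=\Xi$ and $Y_t=\mathcal F_{t+1}$ on $D_t$. A rule feasible under a finitely supported $\mu$ can be made feasible on $\Xi$ by using selectors outside the scenario tree. For each fixed $s$, the map $Y_t(\cdot,s)$ is Lipschitz in case (a), by Hoffman's bound. It is locally constant in case (b). Lemma EC.6 gives $\Delta=0$.

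In case (c), take $y_1=x_1$, and let $y_2$ be a definable optimal recourse decision on $\Gamma(x_1)$. Then $y\in\mathcal Y(x_1)$ and $J_\mu(y)\le J_\mu(x)$. □

## Appendix F: Proofs of Theorems 3 and 4 from Section 5

### F.1. Proof of Theorem 3

Lemma EC.3 gives $\underline J=J^*$. It is immediate that $\bar J$ is at least the stated infimum.

For the converse, let $x$ be feasible on $S$, and fix $\eta>0$. By the theorems of Lusin and Tietze, some continuous rule $\tilde x$ agrees with $x$ with probability at least $1-\eta$. Let $x^\rho$ be the repair of $\tilde x$ on $S^\rho$ from Lemma EC.5.

The functions $(\rho,s)\mapsto b_t^{S^\rho}(s)$ are jointly lower semicontinuous for $\rho\in[0,1]$. Indeed, each is obtained by minimizing a lower semicontinuous function over the fibers of a compact set.

Fix $\xi\in S$ with $\tilde x(\xi)=x(\xi)$. Since $G_tx_{[t]}(\xi)\le b_t^S(\xi_{[t-1]})$, the bound in Lemma EC.5 tends to zero as $(\rho,\zeta)\to(0,\xi)$ with $\zeta\in S^\rho$. Hence

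$$\sup_{\zeta\in\Xi,\ \|\zeta-\xi\|\le\rho}c(x^\rho(\zeta),\zeta)\to c(x(\xi),\xi)\qquad\text{as }\rho\downarrow0.$$

Bounded convergence gives $\bar J(P)\le J_P(x)+\eta$, which proves the formula for $\bar J$.

If $x$ is feasible under $P$, then the closed set $\Gamma(x_1)$ contains $S$. Theorem 2 therefore gives

$$\Delta'':=\sup_P\{\bar J(P)-\underline J(P)\}\le\Delta.$$

By the results quoted in Section 5, $\hat J_N^{\rm rob}-\Delta''/2$ has limiting error at most $\Delta''/2$. (To ensure measurability, one may round the samples to a finite $\epsilon_N$-net and double the radius. The resulting value lies between those for radii $\epsilon_N$ and $3\epsilon_N$.) Theorem 1(b) gives $\Delta''\ge\Delta$. The quoted results also show that (4) has limiting regret at most $\Delta$, which is the least possible. □

### F.2. Proof of Theorem 4

Let $V(\mu,a)=\inf\{J_\mu(y):y\text{ is feasible on }\Gamma(a)\}$. Under Assumption 3(b),

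$$Y_t(p,s)=\{q:G_{t+1}(p,q)\le b^{\Gamma(a)}_{t+1}(s)\},$$

which is Lipschitz in $p$ on $D_t(s)$. By Lemma EC.6 and Theorem 2, $\Delta$ is the supremum of $V(\mu,x_1)-J_\mu(x)$ over all finitely supported $\mu$ and all $x$ feasible under $\mu$. We show that it suffices to consider scenario trees with at most $n+3$ branches per node, where $n=\sum_tn_t$.

Fix $\mu$ and $x$. Define $Q_T=c$ and

$$Q_t(p,s)=\min_{q\in Y_t(p,s)}\sum_z\mu(z\mid s)\,Q_{t+1}\big((p,q),(s,z)\big).$$

Then $Q_0=V(\mu,x_1)$. Each $Q_t(\cdot,s)$ is a maximum of finitely many affine functions on the polytope $D_t(s)$.

We prove the following claim by backward induction. If an affine function $f$ satisfies $f\le Q_t(\cdot,s)$ on $D_t(s)$, then the subtree below $s$ can be pruned to at most $n+3$ branches per node and reweighted, while preserving both this inequality and the conditional expected cost of $x$.

The claim is trivial for $t=T$. For $t<T$, the minimax theorem gives affine minorants $f_z$ of $Q_{t+1}(\cdot,(s,z))$ such that

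$$f(p)\le\sum_z\mu(z\mid s)f_z(p,q)\quad\text{whenever }q\in Y_t(p,s).$$

Attach to each child $z$ the coefficients of $f_z$ and the conditional expected cost of $x$. This vector has at most $n+2$ entries. By Carathéodory's theorem, its mean can be reproduced using at most $n+3$ children. Applying the induction hypothesis to the retained children and their minorants $f_z$ proves the claim.

At the root, take $f=V(\mu,x_1)$. The pruned tree has the same cost under $x$ and no smaller value of $V$.

Thus $\Delta$ is a supremum over finitely many tree shapes. For each shape, the objective and constraints are $\mathbb Q$-semialgebraic in the node values, probabilities and decisions. By the effective quantifier elimination in (F1), $\Delta$ is algebraic and can be computed exactly. □
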